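# Waiting-Line Renewal Contracts and the Size of a High-Tech Supply Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer (OEM) that can neither verify a supplier's capacity nor collect a penalty can still threaten not to renew the contract. Meijer, van Jaarsveld, de Kok and Tang (2021) showed that this threat coordinates a stationary supply chain with an unlimited number of suppliers. We determine when renewal can coordinate with finitely many suppliers, in a market that may change between product generations. Suppliers are identical and risk neutral, their records are public, and the wholesale price does not depend on past performance. We treat pass/fail monitoring, with known cost and log-concave demand, and full monitoring of demand and deliveries, with private cost and arbitrary demand.

Under a participation condition, which is necessary in stationary markets, an explicit recursion decides whether any history-dependent renewal rule sustains first-best capacity after every history. Whenever some rule does, a waiting line does. With full monitoring, private cost and a stationary market, $n$ suppliers support every price that an unlimited base supports, for all demand and cost distributions, if and only if $\delta^{n-2}\le 1-p_H$. Here $\delta$ is the discount factor and $p_H$ is the highest capacity cost divided by the gross margin. In particular, three suppliers suffice when $p_H\le 1-\delta$. Both results extend to several identical product lines that share a supply base.

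## 1 Introduction

This paper studies an OEM that buys a critical component for successive generations of a high-tech product. For each generation, a single supplier builds capacity before demand is known. The OEM cannot verify this capacity, and it loses far more from a shortage than the supplier does.

Meijer et al. (2021) observed that the penalty needed to align the two firms can be too large to collect. They proposed to replace it with a renewal clause, under which a supplier that fails to meet demand is dismissed for good. For demand equal to a constant plus an exponential variable, they found the wholesale price at which this clause coordinates the chain. Their result leaves open how far renewal can replace a penalty, for four reasons.

1. **Few qualified suppliers.** Permanent dismissal eventually exhausts any finite supply base. An OEM with a handful of suppliers must rehire them, which weakens the threat.
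2. **Changing generations.** Demand and costs vary over the life of a product. Meijer et al. describe this case as intractable and leave it open.
3. **Private costs.** If only the supplier knows its capacity cost, the OEM does not know which capacity to ask for.
4. **Other renewal rules.** The OEM could keep scorecards, forgive some failures, or use delivery data and supplier announcements. The analysis of one rule does not show what the others can do.

We address the four issues together. Our main result (Proposition 3) gives a necessary and sufficient condition for some renewal rule to coordinate the chain. It applies to identical suppliers with public records, at wholesale prices that do not depend on past performance and that satisfy a participation condition.

The same result shows that the OEM only needs a *waiting line*. The first supplier in line gets the contract. Instead of paying a penalty, it moves back just far enough to lose the same amount in future business. The other suppliers keep their order. This rule is enough because it maximizes the total future profit of the first $j$ suppliers for every $j$ at once. It therefore makes the best position as good as possible and the worst position as bad as possible.

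We then use the condition to size the supply base. Under pass/fail monitoring in a stationary market, we obtain the lowest coordinating price for every number of suppliers. The price of Meijer et al. is the lowest possible with an unlimited base, and no finite base attains it (Proposition 4). Under full monitoring, a finite base matches an unlimited one exactly. We find the sharp distribution-free size for stationary markets (Proposition 5), and a condition under which three suppliers suffice in a changing market (Proposition 6).

Section 2 discusses related work. Section 3 finds the least penalty for one generation, and §4 converts it into a renewal rule. Section 5 treats several product lines, and §6 concludes. The proofs are in the Appendix.

## 2 Literature Review

The threat of losing a rent disciplines sellers in Klein and Leffler (1981) and workers in Shapiro and Stiglitz (1984). Taylor and Plambeck (2007a, b) study relational contracts for capacity investment between one buyer and one supplier, including the use of orders to monitor capacity. Meijer et al. (2021) analyze permanent dismissal under a wholesale price contract. We keep their instruments, a unit price and the renewal decision, but consider all renewal rules based on the public record.

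The closest work on several suppliers concerns the allocation of future business. Li, Zhang and Fine (2013) divide volume between two suppliers and track their continuation values in a Markov decision process. Liang, Sun, Tang and Zhang (2023) combine allocation with payments in continuous time. They characterize efficient contracts by an iterative algorithm and give closed-form examples. Board (2011) studies loyalty to a group of insiders under hold-up.

Andrews and Barron (2016) construct an allocation rule that attains the first best whenever any rule does, in a model where allocation makes bonus payments credible. De Clippel, Eliaz, Fershtman and Rozen (2021) prove a result of the same form for selecting a qualified agent. Our main result also has this form. In our model there are no bonuses, the supplier can have both a hidden action and private information, and the market need not be stationary.

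Future allocations also replace money in Athey and Bagwell (2001) and in Balseiro, Gurkan and Sun (2019). The latter paper obtains approximate efficiency as the discount factor tends to one. Our conditions are exact at each discount factor.

We borrow several tools. Continuation values are used as in Abreu, Pearce and Stacchetti (1990). Proposition 2 builds on the transfers of Groves (1973) and their uniqueness (Holmström 1979). Bounding every subset and attaining the bounds by a priority order is familiar from queueing theory (Shanthikumar and Yao 1992). The separation argument behind Proposition 7 follows the theory of reduced-form auctions (Border 1991; Che, Kim and Mierendorff 2013).

## 3 Penalty contracts for one product generation

### 3.1 The centralized benchmark

The retail price is $r$ and the unit production cost is $k$. The unit capacity cost $c$ is drawn from a distribution on $[c_L,c_H]$, where $0<c_L\le c_H<r-k$. We write $p_H=c_H/(r-k)$.

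Demand $D\ge0$ is independent of $c$. Let $\bar F(x)=P(D>x)$ and $S(x)=E\min\{D,x\}$. With capacity $x$, the chain earns $\Pi(x,c)=(r-k)S(x)-cx$. The first-best capacity and profit are

$$x^*(c)=\min\{x\ge0:\bar F(x)\le c/(r-k)\},\qquad \Pi^*(c)=\Pi(x^*(c),c).$$

### 3.2 Decentralized supply chain: least penalties

The OEM sets a wholesale price $w\in[k,r]$. The supplier then learns $c$ and chooses $x$, both privately. After demand is realized, it delivers $\min\{D,x\}$ and receives $w$ per unit. If it builds the first-best capacity, its expected profit is

$$\pi=E\big[(w-k)S(x^*(c))-c\,x^*(c)\big].$$

We consider only prices with $\pi\ge0$.

The generation ends with a public *report* $y$, which takes one of two forms.

- **Pass/fail monitoring.** The report states whether $D>x$. In this regime we assume that the cost is known ($c_L=c_H=c$) and that $D$ has a log-concave density $f$. This includes the model of Meijer et al.
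- **Full monitoring.** The report contains the demand, the delivered quantity, and any message that the supplier sent when it chose $x$. The demand and cost distributions are arbitrary.

A *penalty* is a bounded function $\rho(y)\ge0$ charged to the supplier. It is *coordinating* if, for every $c\in[c_L,c_H]$, the supplier has an optimal response with capacity $x^*(c)$. Under such responses the penalty is a random variable. Define

$$L(d)=E(\rho-d)^+,\qquad \Lambda(\eta)=\max\{E[\rho\varphi]:0\le\varphi\le1,\ E\varphi=\eta\},$$

where $\varphi$ ranges over random variables. Thus $\Lambda(\eta)$ is the part of the expected penalty that comes from its largest fraction $\eta$ of outcomes. The maximum is attained by a function of $\rho$. We have $\Lambda(1)=E\rho$ and $L(d)=\max_\eta\{\Lambda(\eta)-\eta d\}$.

A coordinating penalty is *least* if it minimizes both $\sup_y\rho(y)$ and $\Lambda(\eta)$, for every $\eta\in[0,1]$, among all coordinating penalties. We write $\Gamma$ for its supremum. A least penalty exists in both regimes.

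**Proposition 1.** *Under pass/fail monitoring, let $h=f(x^*)/\bar F(x^*)$. The penalty that charges $\Gamma=(r-w)/h$ for a shortage, and nothing otherwise, is a least coordinating penalty.*

For exponential additional demand, this is the lump-sum penalty of Meijer et al.

For full monitoring, let $x_L=x^*(c_L)$ and $x_H=x^*(c_H)$, so that $x_H\le x_L$. Define

$$\sigma(x)=(r-w)\big(S(x_L)-S(x)\big),\qquad \ell(x)=\min_{c\in[c_L,c_H]}\{\Pi^*(c)-\Pi(x,c)\}.$$

Here $\sigma(x)$ is the margin that the OEM expects to lose when capacity is $x$ instead of $x_L$.

**Proposition 2.** *Under full monitoring, let*

$$\Gamma=\sup_{0\le x<x_L}\frac{(\sigma(x)-\ell(x))^+}{\bar F(x)},$$

*with $\Gamma=0$ if $x_L=0$. Ask the supplier to announce a capacity $z\in[x_H,x_L]$. Charge $\sigma(z)$ if it delivers $\min\{D,z\}$, and charge $\Gamma$ after any other report. With truthful announcements, this is a least coordinating penalty. The amount charged to a truthful supplier is at most $p_H\Gamma$.*

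The last statement matters in high-tech chains, where $p_H$ is small. The largest penalty serves only to deter false announcements, and the penalties actually incurred are a small fraction of it.

## 4 Renewal contracts for multiple generations

### 4.1 Renewal rules

There are $n\ge2$ identical risk-neutral suppliers with discount factor $\delta\in(0,1)$. We allow $n=\infty$. Capacity is specific to a generation.

Before generation $t=1,2,\dots$, everyone observes an exogenous market history $s_t$, which takes countably many values. It determines all the data of §3, including the wholesale price. Given $s_t$, the current cost and demand are independent of the past and of the future market.

We assume that $\pi_t\le K\alpha^t$ for constants $K$ and $\alpha\ge1$ with $\alpha\delta<1$. This permits geometrically growing demand. A finite product life is modeled by zero demand after the last generation, where the zero penalty is least. The market is *stationary* if the data, including the price, never change.

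Each generation proceeds as follows.

1. The OEM appoints one supplier, the *incumbent*.
2. The incumbent learns its cost, chooses capacity and, under full monitoring, sends a message.
3. Demand is realized, deliveries are paid for, and the report is published.

No penalty is ever paid. A *renewal rule* is any measurable, possibly randomized, way of making appointments from the public history. This history contains the market, all reports, all appointments and the outcomes of the OEM's lotteries.

A rule *coordinates* if the suppliers have a perfect public equilibrium in which the incumbent builds $x^*(c)$, for every $c$ and after every public history. That is, strategies depend on the public history and the current cost, and no supplier can gain by any deviation. Under a coordinating rule the OEM earns the same with every supplier, so it loses nothing by carrying out its threats.

Let $\rho_t$ be the least penalty of generation $t$. Our *participation condition* is

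$$u_t:=\pi_t-E[\rho_t\mid s_t]\ge0\quad\text{for all $t$ and $s_t$}. \tag{1}$$

It says that a supplier would accept the penalty contract that renewal is meant to replace.

**Lemma 1.** *In a stationary market, no renewal rule coordinates unless (1) holds.*

### 4.2 Waiting-line contracts

For a process $Z$ that depends on the market history, write $\widehat Z_t=\delta E[Z_{t+1}\mid s_t]$. We usually omit $t$, and all equations are meant for every $t$ and $s_t$.

Define the *position values* $v_j$ and the *depths* $d_j=\widehat v_1-\widehat v_j$ by

$$v_1=u+\widehat v_1,\qquad v_j=L(d_{j-1})-L(d_j)+\widehat v_j\quad(j\ge2), \tag{2}$$

where $L$ belongs to the least penalty. The depth $d_j$ is the loss from starting the next generation in position $j$ instead of position 1. We write $B=\widehat v_1$ for the loss from permanent dismissal.

**Lemma 2.** *Under (1), the recursion has a unique solution of order $O(\alpha^t)$, and $v_1\ge v_2\ge\dots\ge0$.*

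Hence $0=d_1\le d_2\le\dots\le B$. These numbers do not depend on $n$.

When $\Gamma\le d_n$, the *waiting-line contract* orders the suppliers and appoints the first. After the report, the OEM computes the least penalty $\rho$. If $\rho=0$, the order is unchanged. If $d_{j-1}<\rho\le d_j$, the incumbent is placed in position $j$ with probability

$$\frac{\rho-d_{j-1}}{d_j-d_{j-1}},$$

and in position $j-1$ otherwise. The other suppliers keep their relative order.

The incumbent's expected loss is then exactly $\rho$. The supplier in position $j\ge2$ gains $\min\{\rho,d_j\}-\min\{\rho,d_{j-1}\}$ in expectation, and this gain has mean $L(d_{j-1})-L(d_j)$. So the penalty is cut into layers and each waiting supplier collects one of them, which explains (2).

Our main result is that no other rule can do more.

**Proposition 3.** *Assume (1), under either monitoring regime. With $n<\infty$ suppliers, a coordinating renewal rule exists if and only if*

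$$\Gamma_t\le d_{n,t}\quad\text{for all $t$ and $s_t$}. \tag{3}$$

*In that case the waiting-line contract coordinates. With $n=\infty$, a coordinating rule exists if and only if $\Gamma_t\le B_t$ for all $t$ and $s_t$.*

The smallest workable supply base is therefore the first $n$ that satisfies (3). The current order of the line is the only record of past performance that the OEM needs. The proof uses nothing about monitoring beyond the existence of a least penalty.

The two extreme cases have closed forms.

**Corollary 1.** *Under (1), coordination is possible if and only if, for all $t$ and $s_t$,*

$$\Gamma_t\le E\Big[\sum_{i\ge1}\delta^i\big(\pi_{t+i}-\kappa\rho_{t+i}\big)\,\Big|\,s_t\Big],$$

*where $\kappa=1$ for $n=\infty$ and $\kappa=2$ for $n=2$.*

With two suppliers, each future penalty counts twice. It lowers the value of staying and raises the value of waiting.

Proposition 3 also yields prices for changing generations, because $d_{n,t}$ depends only on later generations. Under pass/fail monitoring with a finite life, let $p=c/(r-k)$, work backward, and set

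$$r-w_t=\min\Big\{h\,d_{n,t},\ \frac{\Pi^*}{S(x^*)+p/h}\Big\},$$

using the data of generation $t$. Given the later prices, this is the lowest price that satisfies (1) and (3).

### 4.3 The size of the supply base

#### 4.3.1 Pass/fail monitoring

**Proposition 4.** *Consider a stationary market with pass/fail monitoring. Let $p=c/(r-k)$ and $q=\delta p/(1-\delta+\delta p)$. With $n$ suppliers, a coordinating rule exists if and only if $w\ge w_n$, where*

$$w_n=r-\frac{h\,\Pi^*}{hS(x^*)+p+\dfrac{1-\delta}{\delta(1-q^{n-1})}}$$

*and $q^\infty=0$. For finite $n$ and $w=w_n$, the waiting-line contract retains an incumbent that meets demand and sends it to the back otherwise. For every $n\ge2$, the OEM's share of the first-best profit at $w_n$ is at least $\delta(1-p)/(1+\delta p)$.*

If $D$ is a base demand $b$ plus an exponential variable with rate $\lambda$, then $w_\infty=r-\delta\lambda\Pi^*/(1+\delta b\lambda)$. This is the coordinating price of Meijer et al. No pass/fail renewal rule coordinates at a lower constant price, and every finite base requires a strictly higher one.

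#### 4.3.2 Full monitoring

We say that $n$ suppliers *match an unlimited base* if every choice of prices that satisfies (1) and can be coordinated with infinitely many suppliers can also be coordinated with $n$. In a stationary market this refers to constant prices, and (1) is no restriction by Lemma 1.

**Proposition 5.** *Consider stationary markets with full monitoring, and fix $\delta,r,k$ and $c_L<c_H$. Then $n$ suppliers match an unlimited base for all demand and cost distributions if and only if*

$$\delta^{\,n-2}\le1-p_H.$$

*In particular, two suppliers do not have this property, and three have it exactly when $p_H\le1-\delta$.*

With three suppliers and $p_H\le 1-\delta$, the first two pass the contract between them and absorb the small penalties that arise in equilibrium. The third position then has value zero. A supplier caught in a false announcement can be sent there, which is as severe as permanent dismissal.

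The same reasoning applies in a changing market.

**Proposition 6.** *Under full monitoring, suppose that the product lasts at most $T\ge2$ generations and that $p_H\le1/(T-1)$ in every generation and market history. Then three suppliers match an unlimited base, however the demand and cost distributions evolve.*

**A numerical example.** Meijer et al. use $r=10^7$, $c=10^5$, $k=0$, $b=50$ and $1/\lambda=100$. Take $\delta=0.9$. Under pass/fail monitoring, the OEM's share is 92.5% with an unlimited base and 91.9% with two suppliers. Under full monitoring, three suppliers match an unlimited base for any stationary demand, even if the private cost can reach $10^6$. With that cost bound, they also do so in any changing market that lasts at most eleven generations.

## 5 Extension: several product lines

Suppose that $m$ identical product lines share $n>m$ suppliers. Each line has one supplier per generation, and a supplier can serve only one line at a time. Incumbents act simultaneously. Given the market history, costs and demands are independent across lines.

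Several incumbents may now deserve demotion at once, although only one can be last in line. To account for this, keep $v_1$ and $B$ as before and set $M_j=jv_1$ for $0\le j\le m$. For $j>m$, define

$$M_j=\min_{0\le\eta\le1}\Big\{m\big(\pi+\eta B-\Lambda(\eta)\big)+E\,\widehat M_{j-N}\Big\},\qquad N\sim\mathrm{Bin}(m,\eta). \tag{4}$$

Let $v_j=M_j-M_{j-1}$ and $d_j=B-\widehat v_j$. Let $R=m\pi+\widehat R$ be the present value of all supplier profits.

For $m=1$, equation (4) reads $M_j=\pi-L(d_j)+\widehat M_j$, which is equivalent to (2). Lemmas 1 and 2 hold for every $m$, and the Appendix proves them in that form.

A *waiting-line contract* now appoints the first $m$ suppliers. It reinserts them by a lottery that depends only on the market history and their current reports. The waiting suppliers keep their relative order.

**Proposition 7.** *Assume (1), under either monitoring regime. With $m$ lines and $m<n<\infty$, a coordinating rule exists if and only if $\Gamma\le d_n$ and $M_n=R$ for all $t$ and $s_t$. In that case a waiting-line contract coordinates. For $n=\infty$, the condition is $\Gamma\le B$.*

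**Proposition 8.** *In the setting of Proposition 5 with $m$ lines, $n$ suppliers match an unlimited base for all demand and cost distributions if and only if*

$$\sum_{j=1}^{n-m-1}\delta^{\lceil j/m\rceil-1}\ \ge\ \frac{m\,p_H}{1-\delta}. \tag{5}$$

*When $p_H\le1-\delta$, this is equivalent to $n\ge m+1+mp_H/(1-\delta)$.*

Spare suppliers can thus be pooled. With $\delta=0.9$ and $p_H=0.01$, the guarantee requires three suppliers for one line, but only 111 for a hundred lines.

## 6 Discussion and conclusion

Under the participation condition, renewal can replace a penalty on a single product line exactly when the back of the waiting line is deep enough. This holds for any number of identical suppliers and for markets that change between generations. Under full monitoring and high margins, a small supply base supports the same prices as an unlimited one.

The analysis has limits. We characterize coordination, and an OEM may prefer less capacity at a lower price. The price cannot respond to a supplier's record or message, and the OEM does not order more than demand. We prove that a coordinating equilibrium exists, but we do not rule out other equilibria, including collusive ones. We have no characterization for non-stationary prices that violate (1). Unequal suppliers, confidential records and reusable capacity also remain open.

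## Appendix: Proofs

### Proof of Proposition 1

Let $\gamma$ be the charge after a shortage minus the charge otherwise. The supplier maximizes $(w-k)S(x)-cx-\gamma\bar F(x)$. This function is absolutely continuous, with derivative $\psi(x)-c$, where $\psi=(w-k)\bar F+\gamma f$.

The point $x^*$ is interior to the support, where $f$ is positive and continuous. Optimality of $x^*$ requires $\psi(x^*)=c$, which gives $\gamma=\Gamma$. So every coordinating penalty is pointwise at least the stated one.

Conversely, let $\gamma=\Gamma$. Since $\pi\ge0$ and $0<S(x^*)\le x^*$, we have $w-k\ge c$. Let $b$ be the left end of the support. Then $\psi\ge c$ below $b$, and $\liminf_{x\downarrow b}\psi(x)\ge c$.

Inside the support, $\psi$ is locally Lipschitz with right derivative

$$f\cdot\big(\Gamma(\ln f)'-(w-k)\big).$$

The second factor is nonincreasing, so $\psi$ is unimodal there. This factor cannot be positive throughout $(b,x^*)$, because $\psi(x^*)=c$. Hence $\psi\ge c$ to the left of $x^*$ and $\psi\le c$ to the right, so $x^*$ is optimal. ∎

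### Proof of Proposition 2

For $x<x_L$ we have $\bar F(x)>c_L/(r-k)$, so $\Gamma$ is finite. If $x_H<x_L$, then $\ell(x_H)=0$ and $\bar F(x_H)\le p_H$ give $\sigma(x_H)\le p_H\Gamma$. This is trivial if $x_H=x_L$. Thus $0\le\sigma(z)\le p_H\Gamma$ for every valid announcement.

Before penalties, a supplier with cost $c$ and capacity $x$ earns

$$\Pi(x,c)+\sigma(x)-(r-w)S(x_L). \tag{6}$$

*The penalty coordinates.* Building and announcing $x^*(c)$ yields $\Pi^*(c)-(r-w)S(x_L)$. If $x\ge z$, the penalty is at least $\sigma(z)\ge\sigma(x)$. If $x<z$, the delivery contradicts the announcement whenever $D>x$, so the expected penalty is at least $\bar F(x)\Gamma\ge\sigma(x)-\ell(x)$. By (6), neither choice is better. An invalid message incurs the largest penalty for sure, so it does not help either.

*The penalty is least.* Let $\rho'$ be any coordinating penalty. Let $e(c)$ be its expected value at cost $c$, and let $U(c)$ be the supplier's optimal payoff.

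For $c<c'$, optimality places both $U(c)-U(c')$ and $\Pi^*(c)-\Pi^*(c')$ between $(c'-c)x^*(c')$ and $(c'-c)x^*(c)$. Summing over increasingly fine partitions shows that $U-\Pi^*$ is constant. By (6),

$$e(c)=e(c_L)+\sigma(x^*(c))\ge\sigma(x^*(c)).$$

For the stated penalty $\rho$, the value $\Lambda(\eta)$ is attained by some $\varphi$ that depends only on $c$. For this $\varphi$ we get $E[\rho'\varphi]\ge E[\rho\varphi]$. So the stated penalty minimizes $\Lambda(\eta)$.

Next, let type $c$ send the message of type $c_L$ and build $x<x_L$. Its report agrees with that of type $c_L$ whenever $D\le x$. Its expected penalty is therefore at most $e(c_L)+\bar F(x)\sup\rho'$. This deviation cannot yield more than $U(c)=\Pi^*(c)-(r-w)S(x_L)-e(c_L)$. By (6),

$$\bar F(x)\sup\rho'\ge\sigma(x)-\big(\Pi^*(c)-\Pi(x,c)\big).$$

This holds for all $c$ and all $x<x_L$, so $\sup\rho'\ge\Gamma$. ∎

### Notation for the remaining proofs

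We allow any $m\ge1$. Given a coordinating rule and its equilibrium, let $V_i$ be supplier $i$'s expected present value just after the appointments of a generation. Then $V_i\ge0$ and $\sum_iV_i=R$ at every public history.

Fix such a history. Let $g_i(y_1,\dots,y_m)$ be $\delta$ times the expected next value of $V_i$, given the reports. For a set $A$ of suppliers, write $V_A$ and $g_A$ for the sums over $A$. The market is exogenous, so a bound $V_A\le Z$ at all histories gives $g_A\le\widehat Z$. The same is true of lower bounds.

For an incumbent $i$, let $G_i(y_i)$ be the average of $g_i$ over the other incumbents' equilibrium reports. These reports are independent of $i$'s cost, choices and demand. Since no one-generation deviation is profitable, we have the following fact.

> **(F)** If $C$ is a constant with $G_i\le C$, then $C-G_i$ is a coordinating penalty. In particular, $V_i=\pi+EG_i\le u+C$.

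### Proof of Lemma 1

Let $V^*$ be the supremum of $V_i$ over all suppliers and histories. It is finite. A waiting supplier has $V_i\le\delta V^*$, and by (F) an incumbent has $V_i\le u+\delta V^*$.

If $u<0$, it follows that $V^*=0$. Then $G_i=0$, so the zero penalty is coordinating. The least penalty therefore has mean zero, and $u=\pi\ge0$. This is a contradiction. ∎

### Proof of Lemma 2

Use the norm $\sup_{t,s_t}|Z_t|/\alpha^t$. In this norm, $Z\mapsto\widehat Z$ is a contraction with modulus $\alpha\delta$. Thus $v_1$ is the present value of $u$, and $0\le B\le v_1$.

For $j\ge m$, let $\Phi_j$ denote the right side of (4). Direct substitution gives

$$\Phi_m=\min_\eta m\big(\pi+B-\Lambda(\eta)\big)=mv_1=M_m.$$

Fix $j>m$, and suppose that $M_0,\dots,M_{j-1}$ are determined, with $v_1\ge\dots\ge v_{j-1}\ge0$. The map $M_j\mapsto\Phi_j$ is a contraction, so it has a unique fixed point. It remains to show that this map preserves the closed set

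$$\{M_j:\ 0\le M_j-M_{j-1}\le v_{j-1}\}.$$

On this set, the sequence $\widehat M_0,\dots,\widehat M_j$ is concave, with increments in $[0,B]$. Averages and minima preserve both properties, so $\Phi_m,\dots,\Phi_j$ has them too. Since $\Phi_i=M_i$ for $m\le i<j$, we obtain $0\le\Phi_j-M_{j-1}\le v_{j-1}$. When $j=m+1$, the upper bound uses $B\le v_1=v_m$. ∎

Taking $\eta=0$ in (4) gives $M_j\le m\pi+\widehat M_j$ for $j>m$. Together with monotonicity in $j$, this shows that

$$M_j\le R\quad\text{for all }j. \tag{7}$$

### Proof of Propositions 3 and 7

**Step 1: no supplier is worth more than $v_1$.** Fix a coordinating rule. Let $\varepsilon$ be the supremum of $(V_i-v_1)^+/\alpha^t$ over all suppliers, generations and histories. It is finite because $V_i\le R$. Put $\varepsilon_t=\delta\alpha^{t+1}\varepsilon$, so that $g_i\le B+\varepsilon_t$.

A waiting supplier has $V_i\le B+\varepsilon_t\le v_1+\varepsilon_t$. By (F), an incumbent has $V_i\le u+B+\varepsilon_t=v_1+\varepsilon_t$. Hence $\varepsilon\le\alpha\delta\varepsilon$, and so $\varepsilon=0$.

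It follows that $\rho_i':=B-G_i$ is a coordinating penalty with values in $[0,B]$. In particular $\Gamma\le B$, which proves necessity for $n=\infty$.

**Step 2: no $j$ suppliers are together worth more than $M_j$.** For $j\le m$ this follows from Step 1. Let $j>m$, and assume the claim for smaller sets. Now let $\varepsilon$ be the supremum of $(V_A-M_j)^+/\alpha^t$ over all histories and all sets with $|A|=j$. Again put $\varepsilon_t=\delta\alpha^{t+1}\varepsilon$.

Fix a history, a set $A$ of size $j$ containing $a$ incumbents, and $\eta\in[0,1]$. Mark each incumbent $i\in A$ when $\rho'_i$ falls in its largest fraction $\eta$ of outcomes, using independent coins to split atoms. Let $J$ be the marked set. Reports are independent across lines, so $|J|\sim\mathrm{Bin}(a,\eta)$. By the definition of a least penalty,

$$E[g_i1_{\{i\in J\}}]=\eta B-E[\rho_i'1_{\{i\in J\}}]\le\eta B-\Lambda(\eta).$$

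In every outcome,

$$g_A\le\sum_{i\in J}g_i+\widehat M_{j-|J|}+\varepsilon_t.$$

This follows from the induction hypothesis when $J\ne\emptyset$, and from the definition of $\varepsilon$ otherwise. Taking expectations gives

$$V_A\le a\big(\pi+\eta B-\Lambda(\eta)\big)+E\,\widehat M_{j-\mathrm{Bin}(a,\eta)}+\varepsilon_t.$$

The increments of $\widehat M$ are at most $B$. Raising $a$ by one therefore increases the right side by at least $\pi-\Lambda(\eta)\ge u\ge0$, so we may replace $a$ by $m$. Minimizing over $\eta$ gives $V_A\le M_j+\varepsilon_t$. As before, $\varepsilon=0$.

**Step 3: necessity for finite $n$.** Applying Step 2 to all suppliers gives $R\le M_n$, so $M_n=R$ by (7). Applying it to all suppliers except $i$ gives

$$V_i\ge R-M_{n-1}=v_n.$$

Hence $\rho'_i\le B-\widehat v_n=d_n$. Every coordinating penalty has supremum at least $\Gamma$, so $\Gamma\le d_n$.

**Step 4: a sufficient condition.** Suppose that, for each market history, the lottery over new positions has two properties when the other incumbents respond as in §3.

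- **(a)** For every $\theta\in[0,\Gamma]$, an incumbent whose least penalty equals $\theta$ has expected depth $\theta$.
- **(b)** The supplier waiting in position $j>m$ has expected depth $\zeta_j:=B-v_j$.

Assign the value $v_j$ to position $j$. By (a), an incumbent's current profit plus its discounted next position value equals, in expectation, $B$ plus its payoff under the least penalty. This is maximized by the response of §3, where it has mean $u+B=v_1$. By (b), the corresponding amount for a waiting supplier is $v_j$.

Thus, under any strategy, a supplier's expected discounted profit up to a given generation, plus its discounted position value after that generation, is at most its initial position value. Equality holds under the prescribed strategy. Position values are nonnegative and $O(\alpha^t)$. Letting the horizon grow shows that the prescribed strategy is optimal after every history, so the rule coordinates.

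For $m=1$ and $\Gamma\le d_n$, the lottery in §4.2 satisfies (a) by construction. The supplier in position $j\ge2$ has expected depth $d_j-L(d_{j-1})+L(d_j)$, which equals $B-v_j$ by (2). So (b) also holds.

For $n=\infty$ and $\Gamma\le B$, permanently replace each incumbent by a new supplier with probability $\rho/B$, taken to be zero if $B=0$. The incumbent's expected loss is $\rho$, and the same verification applies.

This proves Proposition 3 and the case $n=\infty$ of Proposition 7.

**Step 5: constructing the lottery for general $m$.** Assume $M_n=R$ and $\Gamma\le d_n$, and fix a market history. Define

$$\Delta_j=d_1+\dots+d_j=jB-\widehat M_j,\qquad \Psi_j=\max_\eta\{m\Lambda(\eta)+E\Delta_{j-N}\}\quad(m\le j\le n).$$

By (4) and the identity $\Phi_m=M_m$, we have $\Psi_j=m\pi+jB-M_j$. Therefore

$$\Psi_m=mE\rho,\qquad \Psi_j-\Psi_{j-1}=\zeta_j,\qquad \Psi_n=\Delta_n.$$

The last equality uses $M_n=R=m\pi+\widehat R$. By Lemma 2, $\zeta_j$ is nondecreasing in $j$.

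Let $\Theta$ be a set of penalty values with probability $1-\eta$, and let $W$ be a set of $l$ waiting suppliers. Then

$$mE[\rho1_{\{\rho\in\Theta\}}]+\sum_{j\in W}\zeta_j\ \ge\ mE\rho-m\Lambda(\eta)+\Psi_{m+l}-\Psi_m\ \ge\ E\Delta_{m+l-N}. \tag{8}$$

Let $\mu$ be the law of $\rho$. A lottery maps the $m$ penalties to a distribution over orderings of all $n$ suppliers. Its *profile* has two parts: the expected depth $Q(\theta)$ of an incumbent with penalty $\theta$, averaged over the incumbents, and the expected depths $\xi_j$ of the waiting suppliers.

The lotteries form a closed, bounded, convex subset of $L^2(\mu^m;\mathbb R^{n!})$, and the profile is a continuous linear function of the lottery. So the profiles form a weakly compact convex subset of $L^2(\mu)\times\mathbb R^{n-m}$.

Suppose that the target $Q(\theta)=\theta$, $\xi=\zeta$ is not a profile. By separation, there are weights $\omega\in L^2(\mu)$ and $\omega_j\in\mathbb R$ such that every profile satisfies

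$$mE[\omega(\rho)Q(\rho)]+\sum_j\omega_j\xi_j\ >\ mE[\omega(\rho)\rho]+\sum_j\omega_j\zeta_j. \tag{9}$$

Give an incumbent with penalty $\theta$ the weight $\omega(\theta)$, and consider the lottery that sorts all suppliers by decreasing weight. For a level $\tau$, put $\Theta=\{\omega>\tau\}$ and $W=\{j:\omega_j>\tau\}$. The suppliers with weight above $\tau$ occupy the first positions, so their expected total depth is $E\Delta_{m+l-N}$. By (8), this is at most their total under the target.

The total depth of all suppliers is $\Delta_n$ under this lottery and under the target. Now integrate the comparison over $\tau$, using

$$\omega=\int_{\mathbb R}\big(1_{\{\omega>\tau\}}-1_{\{\tau<0\}}\big)\,d\tau.$$

Fubini's theorem applies because depths are bounded and $\omega$ is integrable. The result contradicts (9), so some lottery attains the target. After a uniformly random relabeling of the incumbents, it satisfies (b), and it satisfies (a) for $\mu$-almost every $\theta$.

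We next repair the exceptional values. If exactly one incumbent has an exceptional penalty $\theta$, place it last with probability $\theta/d_n$ and first otherwise, with $0/0=0$. This is possible because $\theta\le\Gamma\le d_n$. Fill the other positions arbitrarily, and use any order if several penalties are exceptional. Each of the other incumbents has an exceptional penalty with probability zero. Hence (a) now holds for every $\theta$, and (b) is unchanged.

Finally, reassign the positions held by the waiting suppliers so that they keep their old order. This does not affect the incumbents. It can only reduce the expected total depth of the first $l$ waiting suppliers, which was $\Psi_{m+l}-\Psi_m$.

In fact there is no reduction. Mark the incumbents whose penalties fall in the largest fraction $\eta$ of outcomes. The unmarked incumbents and these $l$ suppliers have total depth at least $\Delta_{m+l-N}$. By (a), the $l$ suppliers therefore have expected total depth at least

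$$E\Delta_{m+l-N}-m\big(E\rho-\Lambda(\eta)\big).$$

The maximum over $\eta$ is $\Psi_{m+l}-\Psi_m$. This holds for every $l$, so (b) is preserved. By Step 4, the resulting waiting-line contract coordinates. ∎

### Proof of Corollary 1

For $n=\infty$, the right side is $B$. For $n=2$, let $Y$ be the present value of the expected penalties, so that the right side is $B-\widehat Y$.

By (2), $v_2\le Y$. Hence $\Gamma\le B-\widehat Y$ implies $\Gamma\le d_2$. Conversely, if $\Gamma\le d_2$ everywhere, then $L(d_2)=0$. This gives $v_2=Y$ and $d_2=B-\widehat Y$. ∎

### Proof of Proposition 4

Here $L(d)=p(\Gamma-d)^+$ and $u=\Pi^*-(r-w)(S(x^*)+p/h)$. The inequality $w\ge w_n$ is equivalent to

$$\Gamma\le\delta(1-q^{n-1})\frac{u}{1-\delta}. \tag{10}$$

Both (10) and coordination imply $u\ge0$, the latter by Lemma 1. So we may assume (1). Then $v_1=u/(1-\delta)$, and the case $n=\infty$ follows from Proposition 3.

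For finite $n$, recursion (2) becomes

$$(1-\delta)v_j=p\big(\min\{\Gamma,d_j\}-\min\{\Gamma,d_{j-1}\}\big)\le\delta p(v_{j-1}-v_j).$$

Hence $v_j\le qv_{j-1}$ and $d_n\ge\delta(1-q^{n-1})v_1$. So (10) implies (3).

If (10) fails or holds with equality, then $v_j=q^{j-1}v_1$ solves the recursion for $j\le n$, because the resulting depths are all at most $\Gamma$. By uniqueness, $d_n=\delta(1-q^{n-1})v_1$. Thus (3) fails when (10) fails. At $w=w_n$ we have $d_{n-1}<\Gamma=d_n$, so a shortage sends the incumbent to the back.

The OEM's share is $(r-w_n)S(x^*)/\Pi^*$, which increases in $n$ and in $hS(x^*)$. A log-concave density has a nondecreasing hazard rate, so

$$1-p=\int_0^{x^*}f(x)\,dx\le hS(x^*).$$

Substituting $n=2$ and $hS(x^*)=1-p$ gives the bound $\delta(1-p)/(1+\delta p)$. ∎

### Proof of Propositions 5 and 8

For $m=1$, condition (5) reduces to $\delta^{n-2}\le1-p_H$. It is therefore enough to prove Proposition 8. Its last sentence holds because the first $m$ terms of the series equal one.

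Write $\beta_j=\sum_{i=1}^j\delta^{\lceil i/m\rceil-1}$. Then $\beta_j=m+\delta\beta_{j-m}$ for $j\ge m$.

*Sufficiency.* Suppose that an unlimited base coordinates. Then (1) holds and $\Gamma\le B=\delta v_1$. Proposition 2 gives $\Lambda(\eta)\le\eta p_HB$. Hence

$$R=mv_1+\frac{mE\rho}{1-\delta}\le R^*:=mv_1\Big(1+\frac{\delta p_H}{1-\delta}\Big).$$

Put $Y_j=R-M_j$ and $X_j=R^*-\beta_jv_1$. The sequence $X_j^+$ is convex, and

$$X_j=\delta X_{j-m}-m(1-p_H)B\quad\text{for }j\ge m.$$

We claim that $Y_j\le X_j^+$. This is clear for $j\le m$. For $j>m$, assume it for smaller indices and let $\varepsilon=(Y_j-X_j^+)^+$. By (4) and convexity,

$$\begin{aligned}
Y_j&=\max_\eta\{m\Lambda(\eta)-m\eta B+\delta EY_{j-N}\}\\
&\le\delta\varepsilon+\max_\eta\Big\{(1-\eta)\delta X_j^++\eta\big(\delta X_{j-m}^+-m(1-p_H)B\big)\Big\}\\
&\le\delta\varepsilon+X_j^+.
\end{aligned}$$

So $\varepsilon=0$, which proves the claim.

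Condition (5) says that $X_{n-1}\le0$. With (7), this gives $M_{n-1}=M_n=R$. Thus $v_n=0$ and $d_n=B\ge\Gamma$, and Proposition 7 applies.

*Necessity.* Choose $p$ with $c_L/(r-k)<p<p_H$. Let $D=1$ with probability $p$, and $D=0$ otherwise. Take a continuous cost distribution with $P(c\ge(r-k)p)=\nu\in(0,1)$.

Then $x_L=1$, $x_H=0$, and $\ell=0$ on $[0,1]$. Consequently,

$$\Gamma=r-w,\qquad E\rho=\nu p\Gamma,\qquad u=E\Pi^*(c)-p\Gamma.$$

Set $r-w=\delta E\Pi^*(c)/(1-\delta+\delta p)$. Since $0<E\Pi^*(c)\le(r-k)p$, this price lies in $(k,r)$. It gives $u>0$ and $\Gamma=B$, so an unlimited base coordinates.

If $n$ suppliers also coordinate, Proposition 7 forces $v_n=0$ and

$$M_{n-1}=R=mv_1\Big(1+\frac{\delta\nu p}{1-\delta}\Big).$$

On the other hand, taking $\eta=1$ in (4) gives $M_j\le mv_1+\delta M_{j-m}$, so $M_{n-1}\le\beta_{n-1}v_1$. Therefore $\beta_{n-m-1}\ge m\nu p/(1-\delta)$. Letting $\nu\to1$ and $p\to p_H$ yields (5). ∎

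### Proof of Proposition 6

Put $p=1/(T-1)$, and suppose that (1) holds and an unlimited base coordinates. By Propositions 2 and 3, $\rho_t\le pB_t$ almost surely. For $t\ge T$, we have $B_t=0$ and $v_{2,t}=0$.

We show by backward induction that $v_{2,t}\le p(T-t)v_{1,t}$ for $t\le T$. If this holds at $t+1$, then $\widehat v_{2,t}\le p(T-t-1)B_t$. By (2),

$$v_{2,t}\le pB_t+\widehat v_{2,t}\le p(T-t)B_t\le p(T-t)v_{1,t}.$$

For $1\le t<T$, it follows that

$$d_{2,t}\ge\big(1-p(T-2)\big)B_t=pB_t.$$

Thus $L(d_2)=L(d_3)=0$ in every generation. Recursion (2) then gives $v_3=0$, so $d_3=B\ge\Gamma$. By Proposition 3, three suppliers coordinate. ∎
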